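\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LB}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\gd}{\mathfrak{d}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\supp}{\operatorname{supp}}

\title{Convergence of Manifold Neural Networks:\\ The Exact Speed of Large Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks on point clouds are commonly analyzed through their limit, the manifold neural network (MNN). Wang, Ruiz and Ribeiro proved that the network built on $n$ random points with a Gaussian kernel of bandwidth $t$ converges to the MNN in probability. In this paper, we determine how fast the probability of a fixed error vanishes. It is at most $\exp(-cv_n)$, uniformly over the filters, where $v_n$ is of order $n\sqrt{t\log(1/t)}$ in dimensions $d\le3$, $nt^{3/4}\log(1/t)$ for $d=4$, $nt\log^3(1/t)$ for $d=5$, and $nt$ for $d\ge6$. A one-layer network attains this order on every manifold, logarithmic factors included. By comparison, concentration within kernel neighborhoods gives exponents of order at most $nt^{d/2}$. The lower bound comes from an empty wall in low dimensions and from a branched tree of surplus points in high dimensions. We also find the exact order of the number of points that an adversary must delete or insert to prevent convergence.
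\end{abstract}

\begin{IEEEkeywords}
Manifold neural networks, graph Laplacians, large deviations, robustness
\end{IEEEkeywords}

\section{Introduction}

Many learning tasks involve signals on a curved domain that is known only through a point cloud \cite{bronstein}. The usual procedure links nearby points and runs a graph neural network (GNN) on the resulting graph. Its output is meaningful only if it reflects the domain and not the particular sample.

Wang, Ruiz and Ribeiro \cite{source} gave a guarantee of this kind. They defined manifold neural networks (MNNs) through heat diffusion and showed that the GNN on $n$ uniform samples from a $d$-dimensional manifold converges to the MNN in probability. Their Proposition~1 assumes a bandlimited input, Lipschitz frequency responses and the kernel bandwidth $t_n=n^{-1/(d+2+\alpha)}$. It does not say how unlikely a misleading sample is.

In this work, we answer that question up to a constant factor in the exponent. The answer holds in every dimension, for continuous inputs, and for every vanishing bandwidth with $nt_n^{d/2}\gg\log n$. The exponent is much smaller than the sample size $n$ and much larger than the number $nt_n^{d/2}$ of neighbors of a node. It takes four different forms, with $d=5$ as a critical dimension. The proof rests on a deterministic description of the defects that a point cloud can tolerate, and so it also gives sharp thresholds for adversarial deletion and insertion.

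Related works mainly quantify the typical error. Rates for MNNs are proved in \cite{chew,johnson,cervino}, and uniform rates for the heat semigroup in \cite{chengwu}. Rates and expansions for eigenpairs appear in \cite{gghs,calder,glv,bae}. The tail estimates that we know of in this literature come from concentration inside single kernel neighborhoods, so their exponents are at most of order $n\eps^d$ at kernel radius $\eps$. For example, \cite{glv} obtains accuracy $\eps^2\log(1/\eps)$ outside an event of probability $Cn\eps^{-d}\exp(-cn\eps^{d+4})$. Those results allow a vanishing tolerance, which we do not pursue. At a fixed tolerance our exponent is of larger order in every dimension, and we know of no earlier matching lower bound.

Several ideas are borrowed. Comparing discrete and continuous energies by averaging over cells follows \cite{bik,gghs}. Deviations caused by a surface are familiar from percolation and maximal flows \cite{pisztora,rossignol}. That thin, highly conducting fibers can change a continuum limit is known in homogenization \cite{bellieud}. Our trees are modeled on the dyadic irrigation patterns of branched transport \cite{xia,bernot}. Logarithmic cutoffs are classical, cutoffs adapted to a weight along level sets appear for example in \cite{bella}, and the change of measure in the lower bound is standard \cite{dembo}.

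Sections~\ref{sec:conv} and~\ref{sec:mnn} recall manifold filters and MNNs. Section~\ref{sec:disc} introduces the discretization and states the results. Section~\ref{sec:how} describes the configurations behind them, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Manifold Convolution}\label{sec:conv}

\subsection{Preliminary Definitions}
Let $\M\subset\mathbb R^N$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. We scale it so that its Riemannian volume $\mu$ is a probability measure. The Laplace--Beltrami operator $\LB=-\operatorname{div}\circ\operatorname{grad}$ has an orthonormal basis of smooth eigenfunctions in $L^2(\mu)$. A signal is \emph{bandlimited} if it is a finite combination of them. Bandlimited signals are dense in $C(\M)$ and in $L^2(\mu)$.

\subsection{Manifold Convolutional Filters}
\begin{definition}[Manifold filter, after \cite{source}]
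Let the impulse response $\tilde h$ be a finite signed measure on $[0,\infty)$. The associated filter and its frequency response are
\[
\bh(\LB)=\int e^{-s\LB}\,\tilde h(\mathrm ds),\qquad
\hat h(\lambda)=\int e^{-s\lambda}\,\tilde h(\mathrm ds).
\]
We write $\mathcal H_K$ for the filters whose impulse response has total variation at most $K$.
\end{definition}
A filter in $\mathcal H_K$ has norm at most $K$ on $C(\M)$ and satisfies $|\hat h|\le K$. The frequency responses of $\mathcal H_K$ are equicontinuous at each $\lambda>0$.

\section{Manifold Neural Networks}\label{sec:mnn}

Fix a depth $L$, widths $F_0,\dots,F_L$ and a Lipschitz nonlinearity $\sigma$. Starting from an input $f=(f_0^q)_{q\le F_0}$, an MNN computes
\begin{equation}\label{eq:mnn}
f_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}\bh_l^{pq}(\LB)f_{l-1}^q\Big),\qquad 1\le p\le F_l,\quad 1\le l\le L .
\end{equation}
We denote the collection of filters by $\bH$ and the output $(f_L^p)_p$ by $\Phi(\bH,\LB,f)$. Our lower bounds already hold for the following simple networks.

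\begin{definition}[Test network]
A test network has one layer and one feature. Its input is a nonconstant eigenfunction of $\LB$, its frequency response is strictly monotone, and $\sigma$ is bi-Lipschitz.
\end{definition}
An example is the heat filter $e^{-\LB}$ followed by a leaky ReLU. The lower bounds also hold for the ReLU with the two filters $\pm\bh$, because $a=a_+-(-a)_+$.

\section{Discretization in Space and Time}\label{sec:disc}

\subsection{Discretization in the Space Domain}
Let $X_n$ consist of $n$ independent samples from $\mu$. As in \cite{source}, edge weights are given by $k_{t_n}/n$, where
\[
k_t(x,y)=\frac{1}{t(4\pi t)^{d/2}}\exp\Big(-\frac{|x-y|^2}{4t}\Big).
\]
For a finite set $Y\subset\M$, define the graph Laplacian and the norm
\[
\bL_Yu(x)=\frac1n\sum_{y\in Y}k_{t_n}(x,y)\big(u(x)-u(y)\big),\qquad
\|u\|_Y^2=\frac1n\sum_{y\in Y}u(y)^2 .
\]
Let $\mathbf P_Y$ denote restriction to $Y$. Substituting $\bL_Y$ for $\LB$ in \eqref{eq:mnn} gives a GNN, with error
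\[
\err(\bH,Y)=\sum_{p=1}^{F_L}\big\|\Phi^p(\bH,\bL_Y,\mathbf P_Yf)-\mathbf P_Y\Phi^p(\bH,\LB,f)\big\|_Y .
\]

\begin{assumption}\label{as}
The input $f$ is continuous, $t_n\to0$, and $nt_n^{d/2}/\log n\to\infty$.
\end{assumption}

The bandwidths of \cite{source} satisfy this assumption. Throughout the paper,
\[
\eps=\sqrt{t_n},\qquad \Lambda=\log(1/\eps),\qquad \Delta^-=\eps\sqrt\Lambda,
\]
and the speed $v_n$ and the insertion level $\Delta^+$ are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $d\le3$ & $d=4$ & $d=5$ & $d\ge6$\\
\midrule
$v_n$ & $n\eps\sqrt\Lambda$ & $n\eps^{3/2}\Lambda$ & $n\eps^2\Lambda^3$ & $n\eps^2$\\
$\Delta^+$ (for $d\ge2$) & $\eps^{(d-1)/2}$ & $\eps^{3/2}$ & $\eps^2\Lambda^2$ & $\eps^2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Speed of large deviations]\label{thm:ld}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(i)] For every $K$ and every $\delta>0$ there is $c>0$ such that, for all large $n$,
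\[
\PP\Big(\sup_{\bH\subset\mathcal H_K}\err(\bH,X_n)>\delta\Big)\le e^{-cv_n}.
\]
\item[(ii)] For every test network there are $\delta_0,C>0$ such that, for all large $n$,
\[
\PP\big(\err(\bH,X_n)>\delta_0\big)\ge e^{-Cv_n}.
\]
\end{enumerate}
Hence $-\log\PP(\err(\bH,X_n)>\delta)\asymp v_n$ for every test network and every fixed $\delta\in(0,\delta_0]$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

Since $v_n/\log n\to\infty$, part (i) gives almost sure convergence. The supremum allows the filters to be trained on the same point cloud.

\begin{remark}\label{rem}
Consider a fixed network whose filters are defined by arbitrary bounded continuous frequency responses, with an input in $L^2(\mu)$. Its error tends to zero in probability, which contains \cite[Proposition~1]{source}. If the input and the filter outputs in \eqref{eq:mnn} are bounded functions, the bound $e^{-cv_n}$ holds as well. Both claims are proved in Appendix~\ref{app:upper}.
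\end{remark}

The next result lets an adversary inspect $X_n$ and then alter it.

\begin{theorem}[Deletions and insertions]\label{thm:adv}
Let Assumption~\ref{as} hold and let $d\ge2$.
\begin{enumerate}
\item[(i)] Let $k_n^-=o(n\Delta^-)$ and $k_n^+=o(n\Delta^+)$. Then $\sup\err(\bH,Y)\to0$ in probability. The supremum is over $\bH\subset\mathcal H_K$ and all $Y\subset\M$ obtained from $X_n$ by at most $k_n^-$ deletions and $k_n^+$ insertions.
\item[(ii)] For every test network there are $\delta_0,C>0$ such that, with probability tending to one, an error above $\delta_0$ can be produced by at most $Cn\Delta^-$ deletions alone, and also by at most $Cn\Delta^+$ insertions alone.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\subsection{Discretization in the Time Domain}
The implementation in \cite{source} uses finitely many taps, $\bh(\bL_Y)=\sum_kh_ke^{-k\bL_Y}$. This is the impulse response $\sum_kh_k\delta_k$. Both theorems therefore cover these GNNs. The upper bounds depend on the taps only through a bound on $\sum_k|h_k|$.

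\section{How the Discretization Fails}\label{sec:how}

This section is an informal guide and is not used in the proofs. We view the graph as an electrical network.

Its conductivity can be lowered by emptying a layer around a hypersurface. Because the kernel has Gaussian tails, the layer insulates only when its width is of order $\eps\sqrt\Lambda$. Such a layer is empty with probability $\exp(-\Theta(n\eps\sqrt\Lambda))$.

The conductivity can also be raised. A wire of width $\eps$ with relative density $\rho$ has conductivity $\rho^2$, so a fraction $\eps^{(d-1)/2}$ of the points can carry a macroscopic current. A thin wire has too little capacity to pass this current to the rest of the cloud, and it must branch. In the construction below, generation $j$ of the resulting tree uses a fraction
\[
\eps^{(d-1)/2}\,2^{(d-5)j/2}/q_j
\]
of the points, where the resistances $q_j$ must have a bounded sum. The trunk dominates for $d\le4$ and the leaves dominate for $d\ge6$. For $d=5$, about $\Lambda$ generations contribute equally. Packing points at a density that is polynomial in $1/\eps$ costs a further factor $\Lambda$ in the exponent. The tree is therefore more likely than the wall exactly when $d\ge4$.

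\section{Conclusion}\label{sec:concl}

We have determined the exponential order of the probability that a GNN on a sampled manifold departs from its MNN, and the number of altered points needed to force such a departure. The results concern uniform sampling and the unnormalized Gaussian Laplacian of \cite{source}. We have not identified the leading constant in the exponent or its dependence on the tolerance.

\begin{thebibliography}{99}
\bibitem{bronstein} M. Bronstein, J. Bruna, Y. LeCun, A. Szlam, and P. Vandergheynst, ``Geometric deep learning: going beyond Euclidean data,'' \emph{IEEE Signal Process. Mag.}, vol.~34, 2017.
\bibitem{source} Z. Wang, L. Ruiz, and A. Ribeiro, ``Convolutional neural networks on manifolds: From graphs and back,'' arXiv:2210.00376.
\bibitem{chew} J. Chew, D. Needell, and M. Perlmutter, ``A convergence rate for manifold neural networks,'' arXiv:2212.12606.
\bibitem{johnson} D. R. Johnson et al., ``Manifold filter-combine networks,'' arXiv:2307.04056.
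\bibitem{cervino} Z. Wang, J. Cervi\~no, and A. Ribeiro, ``A manifold perspective on the statistical generalization of graph neural networks,'' arXiv:2406.05225.
\bibitem{chengwu} X. Cheng and N. Wu, ``Learning manifold diffusion semigroups from graph transition matrices,'' arXiv:2605.25383.
\bibitem{gghs} N. Garc\'ia Trillos, M. Gerlach, M. Hein, and D. Slep\v cev, ``Error estimates for spectral convergence of the graph Laplacian on random geometric graphs towards the Laplace--Beltrami operator,'' arXiv:1801.10108.
\bibitem{calder} J. Calder and N. Garc\'ia Trillos, ``Improved spectral convergence rates for graph Laplacians on $\eps$-graphs and $k$-NN graphs,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~60, 2022.
\bibitem{glv} N. Garc\'ia Trillos, C. Li, and R. Venkatraman, ``Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds,'' arXiv:2506.00171.
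\bibitem{bae} E. Bae and W. Polonik, ``First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds,'' arXiv:2611.13623.
\bibitem{bik} D. Burago, S. Ivanov, and Y. Kurylev, ``A graph discretization of the Laplace--Beltrami operator,'' \emph{J. Spectr. Theory}, vol.~4, 2014.
\bibitem{pisztora} A. Pisztora, ``Surface order large deviations for Ising, Potts and percolation models,'' \emph{Probab. Theory Related Fields}, vol.~104, 1996.
\bibitem{rossignol} R. Rossignol and M. Th\'eret, ``Lower large deviations and laws of large numbers for maximal flows through a box in first passage percolation,'' \emph{Ann. Inst. H. Poincar\'e Probab. Stat.}, vol.~46, 2010.
\bibitem{bellieud} M. Bellieud and G. Bouchitt\'e, ``Homogenization of elliptic problems in a fiber reinforced structure. Non local effects,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol.~26, 1998.
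\bibitem{xia} Q. Xia, ``Optimal paths related to transport problems,'' \emph{Commun. Contemp. Math.}, vol.~5, 2003.
\bibitem{bernot} M. Bernot, V. Caselles, and J.-M. Morel, \emph{Optimal Transportation Networks}. Springer, 2009.
\bibitem{bella} P. Bella and M. Sch\"affner, ``Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations,'' \emph{Comm. Pure Appl. Math.}, vol.~74, 2021.
\bibitem{dembo} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{bn} M. Belkin and P. Niyogi, ``Towards a theoretical foundation for Laplacian-based manifold methods,'' \emph{J. Comput. System Sci.}, vol.~74, 2008.
\bibitem{cl} R. Coifman and S. Lafon, ``Diffusion maps,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~21, 2006.
\end{thebibliography}

\appendices

\section{A Deterministic Criterion}\label{app:det}

Fix an eigenfunction $\phi$ with $\LB\phi=\lambda\phi$ and $\|\phi\|_{L^2(\mu)}=1$, and a parameter $\theta\in(0,1/4)$. Constants $c,C$ depend only on $\M$ and $\phi$, and $c_\theta$ may also depend on $\theta$. The symbol $o(1)$ refers to $\eps\to0$ with $\theta$ fixed, uniformly over the point sets considered. We write $t=t_n=\eps^2$ and $\nabla u(x,y)=u(x)-u(y)$.

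Geodesic and Euclidean distances on $\M$ are comparable, and small balls of radius $r$ have measure of order $r^d$. Hence $\int k_t(x,y)|x-y|^p\dd\mu(y)\le C\eps^{p-2}$ for $p=0,1,2$. We import one result on graph Laplacians \cite{bn,cl}: for smooth $\phi$,
\begin{equation}\label{eq:bn}
\int k_t(x,y)\big(\phi(x)-\phi(y)\big)\dd\mu(y)\to\LB\phi(x)\quad\text{uniformly in $x$ as }t\to0 .
\end{equation}
In particular $\frac12\iint k_t(\nabla\phi)^2\dd\mu\dd\mu\to\lambda$.

We identify a finite set $Y$ with $m=\frac1n\sum_{y\in Y}\delta_y$, and write $\bL_m$ and $\|\cdot\|_m$ accordingly. Let
\[
E_m(u)=\langle u,\bL_mu\rangle_m=\tfrac12\iint k_t(\nabla u)^2\dd m\dd m,\qquad
I_m(u)=E_m(u)+\|u\|_m^2-2(1+\lambda)\langle u,\phi\rangle_m .
\]
The minimizer of $I_m$ is $u_m=(1+\lambda)(1+\bL_m)^{-1}\phi$. The maximum principle gives $\|u_m\|_\infty\le(1+\lambda)\|\phi\|_\infty$, and
\begin{equation}\label{eq:quad}
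I_m(u)-I_m(u_m)=E_m(u-u_m)+\|u-u_m\|_m^2 .
\end{equation}
Let $\nu_m$ be the spectral measure of $\phi$ for $\bL_m$, whose total mass is $\|\phi\|_m^2$. Then
\begin{equation}\label{eq:spec}
\|\bh(\bL_m)\phi-\hat h(\lambda)\phi\|_m^2=\int|\hat h(s)-\hat h(\lambda)|^2\dd\nu_m(s).
\end{equation}

\emph{Cells} are the Voronoi cells of a maximal $\theta\eps$-separated set for the geodesic distance. They have diameter at most $2\theta\eps$ and measure of order $(\theta\eps)^d$. If $x,x'$ share a cell and $y,y'$ share a cell, then $|x'-y'|^2\le(1+\theta)|x-y|^2+C\theta\eps^2$, and symmetrically. Therefore
\begin{equation}\label{eq:ker}
e^{-C\theta}k_{t/(1+\theta)}(x,y)\le k_t(x',y')\le e^{C\theta}k_{(1+\theta)t}(x,y).
\end{equation}
Let $\rho$ equal $m(U)/\mu(U)$ on each cell $U$. Define the deficit, surplus and heavy sets by
\[
D=\{\rho<1-\theta\},\qquad S=\{\rho>1+\theta\},\qquad
S^*=\begin{cases}\{\rho>\eps^{-1/8}\},&d\le5,\\ S,&d\ge6.\end{cases}
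\]
For $d=1$ we put $\Delta^+=\eps^{1/2}$ in the proofs.

\begin{definition}
The measure $m$ is \emph{$\theta$-regular} if
\[
\mu(D)\le\theta\Delta^-,\qquad m(S)\le\Lambda^2\Delta^+,\qquad m(S^*)\le\theta^2\Delta^+ .
\]
\end{definition}
For such $m$, the sets $D$ and $S$ have measure $o(1)$ under both $\mu$ and $m$. Also $m(\M)\le2$ for small $\eps$, and $\|\phi\|_m^2=1+O(\theta)+o(1)$.

\begin{lemma}\label{lem:def}
If $m$ is $\theta$-regular, then $I_m(u_m)\ge-(1+\lambda)-C\theta-o(1)$.
\end{lemma}

\begin{lemma}\label{lem:sur}
If $m$ is $\theta$-regular, there is $g$ with $\|g\|_\infty\le\|\phi\|_\infty$,
\[
\|g-\phi\|_m\le C\theta+o(1),\qquad E_m(g)\le\lambda+C\theta+o(1).
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:def} and~\ref{app:sur}.

\begin{proposition}\label{prop}
If $m$ is $\theta$-regular, then
\[
\int\Big(\frac{s-\lambda}{1+s}\Big)^2\dd\nu_m(s)=\|u_m-\phi\|_m^2\le C\theta+o(1).
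\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:sur} gives $I_m(g)\le-(1+\lambda)+C\theta+o(1)$. By Lemma~\ref{lem:def} and \eqref{eq:quad}, $\|g-u_m\|_m^2\le C\theta+o(1)$. The triangle inequality finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:def}}\label{app:def}

Write $u=u_m$, $G=\M\setminus D$ and $k=k_{t/(1+\theta)}$. Integrals in this appendix are with respect to $\mu$. Since $I_m(u)\le0$, we have $E_m(u)\le C$. On each cell of $G$, let $\bar u$ be the $m$-average of $u$. By Jensen's inequality and \eqref{eq:ker},
\begin{equation}\label{eq:jensen}
\mathcal E:=\tfrac12\iint_{G\times G}k(\nabla\bar u)^2\le(1+C\theta)E_m(u)\le C .
\end{equation}

\emph{Extension across the deficit.} Let $r=\Delta^-/3$, let $B(x,r)$ be the Euclidean ball intersected with $\M$, and put
\[
V=\{x\in\M:\mu(D\cap B(x,r))>\tfrac12\mu(B(x,r))\}.
\]
A maximal family of disjoint balls $B(x,r)$ with $x\in V$ has at most $C\mu(D)r^{-d}$ members. So the $2r$-neighborhood $V^+$ of $V$ satisfies $\mu(V^+)\le C\mu(D)\le C\theta r$. For $x\notin V$, let $a(x)$ be the mean of $\bar u$ over $G\cap B(x,r)$. Extend $\bar u$ by $a$ on $D\setminus V$ and by $0$ on $D\cap V$.

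If $|x-y|\le3r$, then $k(x,y)\ge c\eps^{-d-2}e^{-(1+\theta)\Lambda/4}\ge c\eps^{-d-3/2}$. Thus
\[
W:=\iint_{G\times G,\ |x-y|\le3r}(\nabla\bar u)^2\le C\eps^{d+3/2}.
\]
Jensen's inequality gives
\[
\int_{\M\setminus V}(\bar u-a)^2\le Cr^{-d}W,\qquad
\iint_{x,y\notin V,\ |x-y|\le r}(\nabla a)^2\le CW .
\]
It follows that
\begin{equation}\label{eq:ext}
\iint_{x,y\notin V,\ |x-y|\le r}k(\nabla\bar u)^2\le C\eps^{-2}r^{-d}W+C\eps^{-d-2}W\le C\eps^{-1/2}.
\end{equation}

\emph{Testing against $\phi$.} Let $\psi=\min\{1,(\operatorname{dist}(\cdot,V)/r-1)_+\}$, with Euclidean distance and with $\psi=1$ if $V$ is empty. Put $b=\int_G\bar u\phi$. The function $\bar u$ is bounded and $\mu(D\cup V^+)=o(1)$, so \eqref{eq:bn} gives
\[
\lambda b+o(1)=\tfrac12\iint k\,\nabla(\psi\bar u)\nabla\phi
=\tfrac12\iint k\,\psi(x)\nabla\bar u\nabla\phi+\tfrac12\iint k\,\bar u(y)\nabla\psi\nabla\phi .
\]
In the last integral $|\nabla\psi|\le|x-y|/r$, and the integrand vanishes unless an endpoint lies in $V^+$. That integral is therefore at most $C\mu(V^+)/r\le C\theta$. We split the other integral into three parts.
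\begin{itemize}
\item Pairs in $G\times G$ contribute at most $\mathcal E^{1/2}(\lambda+o(1))^{1/2}\le(\mathcal E+\lambda)/2+o(1)$.
\item Pairs with an endpoint in $D$ and $|x-y|>r$ contribute at most $C\mu(D)\eps^{-1}e^{-r^2/(8\eps^2)}\le C\sqrt\Lambda\,\eps^{1/72}=o(1)$.
\item For pairs with an endpoint in $D$ and $|x-y|\le r$, the condition $\psi(x)>0$ forces $x,y\notin V$. By Cauchy--Schwarz and \eqref{eq:ext}, they contribute at most $C(\mu(D)\eps^{-1/2})^{1/2}=o(1)$.
\end{itemize}
Together with \eqref{eq:jensen}, this gives $E_m(u)\ge2\lambda b-\lambda-C\theta-o(1)$.

Summing over cells shows that $\langle u,\phi\rangle_m=b+O(\theta)+o(1)$. Hence also
\[
\|u\|_m^2\ge2\langle u,\phi\rangle_m-\|\phi\|_m^2\ge2b-1-C\theta-o(1).
\]
When these three estimates are inserted in $I_m(u)$, the terms in $b$ cancel and the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:sur}}\label{app:sur}

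Moving $x$ and $y$ within their cells changes $\nabla\phi$ by at most $C\theta\eps$. So \eqref{eq:ker} and \eqref{eq:bn} give
\begin{equation}\label{eq:base}
\tfrac12\iint_{x,y\notin S}k_t(\nabla\phi)^2\dd m\dd m\le\lambda+C\theta+o(1).
\end{equation}
We modify $\phi$ so that the remaining pairs carry little energy.

\subsection{Dimensions $d\le4$}
For $s\in\mathbb R$ let
\[
\omega(s)=\iint_{S^*\times S^*}k_t\,|\nabla\phi|\,\mathbf 1\{s\text{ lies between }\phi(x)\text{ and }\phi(y)\}\dd m\dd m .
\]
When the indicator equals one, $|\phi(x)-s|+|\phi(y)-s|\le C|x-y|$. The integrand is then at most $C\eps^{-d-1}e^{-|\phi(x)-s|/\eps}e^{-|\phi(y)-s|/\eps}$. This bound factorizes, so
\[
\int\sqrt{\omega(s)}\dd s\le C\eps^{-(d+1)/2}\int_{S^*}\int e^{-|\phi(x)-s|/\eps}\dd s\dd m(x)\le C\eps^{-(d-1)/2}m(S^*)\le C\theta^2 .
\]
Set $F(s)=\int_0^s\mathbf 1\{\omega\le1\}$ and $g=F\circ\phi$. Then $|g|\le|\phi|$ and $|\nabla g|\le|\nabla\phi|$. Moreover $\|g-\phi\|_\infty\le|\{\omega>1\}|\le C\theta^2$.

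The square $(\nabla g)^2$ is at most $|\nabla\phi|$ times the length of the part of $\{\omega\le1\}$ between $\phi(x)$ and $\phi(y)$. So pairs in $S^*\times S^*$ contribute at most $\int_{\{\omega\le1\}}\omega\le\int\sqrt\omega\le C\theta^2$ to $E_m(g)$.

Every pair not covered by this bound or by \eqref{eq:base} has one endpoint in $S$ and the other outside $S^*$. By \eqref{eq:ker}, such pairs contribute at most $C\eps^{-1/8}m(S)=o(1)$. This proves the lemma for $d\le4$.

\subsection{Reduction to a Cutoff for $d\ge5$}
Let $\mathcal Z$ be a maximal $\eps$-separated set for the geodesic distance. We call its Voronoi cells $B_z$ \emph{blocks}. Join two points of $\mathcal Z$ if their geodesic distance is at most $3\eps$, and let $\gd$ be the graph distance. The geodesic distance between $z$ and $z'$ lies between $\eps(\gd(z,z')-1)$ and $3\eps\gd(z,z')$. Consequently a $\gd$-ball of radius $r\ge1$ has at most $Cr^d$ vertices, and
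\begin{equation}\label{eq:gauss}
k_t\le C\eps^{-d-2}e^{-c\gd(z,z')^2}\quad\text{on }B_z\times B_{z'}.
\end{equation}
Functions on $\mathcal Z$ are extended to be constant on blocks, and a subset of $\mathcal Z$ is identified with the union of its blocks. For such a subset, $|\cdot|$ counts vertices.

For $U\subset\M$ define a slowly varying density
\[
P_U(z)=\eps^{-d}\sum_{z'}e^{-\gd(z,z')}m(U\cap B_{z'}),\qquad P=P_\M .
\]
Then $\sum_zP_U(z)\le C\eps^{-d}m(U)$, and
\begin{equation}\label{eq:slow}
m(B_z)\le\eps^de^{\gd(z,w)}P(w)\quad\text{for all }z,w\in\mathcal Z .
\end{equation}
There is a constant $C_0$ such that $P\le C_0+P_S$ and, if $d=5$, also $P\le C_0\eps^{-1/8}+P_{S^*}$.

For an edge $e$, let $P_e$ be the smaller of the values of $P$ at its endpoints. Every $\psi:\mathcal Z\to\mathbb R$ satisfies
\begin{equation}\label{eq:coarse}
E_m(\psi)\le C\eps^{d-2}\sum_eP_e^2(\nabla_e\psi)^2 .
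\end{equation}
To see this, fix a shortest path between each two vertices $z,z'$, and let $j=\gd(z,z')$. Then $(\psi(z)-\psi(z'))^2\le j\sum_e(\nabla_e\psi)^2$, with the sum along the path. By \eqref{eq:slow}, each edge of the path satisfies $m(B_z)m(B_{z'})\le\eps^{2d}e^jP_e^2$. An edge lies on at most $Cj^{2d}$ of the chosen paths of length $j$. Summing with \eqref{eq:gauss} gives \eqref{eq:coarse}.

Let $R=\eps^{-1/4}$ if $d=5$ and $R=(C_0+1)^{1/2}$ if $d\ge6$, and put $T=\{P>R^2\}$. Since $P_S>1$ on $T$,
\[
|T|\le C\eps^{-d}m(S),\qquad m(T)\le m(S)+C\eps^d|T|\le Cm(S).
\]
If $d=5$, let $A$ be the union of the connected components of $T$ with at least $R$ vertices. If $d\ge6$, let $A=T$. In the next subsection we construct $\psi:\mathcal Z\to[0,1]$ with
\begin{equation}\label{eq:cut}
\psi=1\text{ on }A,\qquad m(\supp\psi)=o(1),\qquad E_m(\psi)\le C\theta^2+o(1).
\end{equation}

Assume \eqref{eq:cut} for now. On each component of $T\setminus A$, replace $\phi$ by its value at one vertex of that component. The resulting function $\tilde\phi$ satisfies $|\tilde\phi-\phi|\le CR\eps$. Set $g=(1-\psi)\tilde\phi$. Then $\|g-\phi\|_m=o(1)$ and
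\[
\nabla g(x,y)=(1-\psi(x))\nabla\tilde\phi(x,y)-\tilde\phi(y)\nabla\psi(x,y).
\]
The second term has energy at most $C\theta^2+o(1)$. The first vanishes when $x,y$ lie in one component of $T$, and it is controlled by \eqref{eq:base} when $x,y\notin S\cup T$.

For a remaining pair we may assume that $x\in S\cup T$, say $x\in B_z$ and $y\in B_{z'}$. A shortest path from $z$ to $z'$ contains a vertex outside $T$. So \eqref{eq:slow} gives $m(B_{z'})\le\eps^de^{\gd(z,z')}R^2$. Also $|\nabla\tilde\phi|\le C\eps(\gd(z,z')+R)$. By \eqref{eq:gauss}, these pairs contribute at most $CR^4m(S\cup T)\le CR^4\Lambda^2\Delta^+=o(1)$. Minkowski's inequality now gives $E_m(g)\le\lambda+C\theta+o(1)$.

\subsection{Construction of the Cutoff}
If $d\ge6$, take $\psi=\mathbf 1_T$. An edge on which $\psi$ changes has $P_e\le R^2$. So \eqref{eq:coarse} gives $E_m(\psi)\le C\eps^{d-2}|T|\le C\eps^{-2}m(S)\le C\theta^2$, and \eqref{eq:cut} holds.

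Now let $d=5$. If $A$ is empty, take $\psi=0$. Otherwise let $\mathcal R$ be the set of powers of two in $[\eps^{-1/8},\eps^{-1/4}]$, so that $|\mathcal R|\asymp\Lambda$. For $r\in\mathcal R$ put $T_r=\{P>r^2\}\supset T$. For small $\eps$ we have $P_{S^*}>r^2/2$ on $T_r$, and hence
\begin{equation}\label{eq:layer}
\sum_{r\in\mathcal R}r^2|T_r|\le C\sum_zP_{S^*}(z)\le C\eps^{-5}m(S^*).
\end{equation}
Give length zero to edges with both endpoints in $T_r$, and length one to all others. Let $\gd_r$ be the resulting path distance, and define
\[
\psi_r=\big(1-\gd_r(\cdot,A)/r\big)_+,\qquad \psi=\frac1{|\mathcal R|}\sum_{r\in\mathcal R}\psi_r .
\]

We claim that if $\psi_r(z)>0$, then the $\gd$-ball of radius $3r$ about $z$ contains at least $r$ vertices of $T_r$. Take a simple path from $z$ to $A$ with fewer than $r$ edges of length one. If the path has at least $2r$ edges, then more than $r$ of its first $2r$ edges have length zero, and the claim follows. Otherwise $z$ is within distance $2r$ of a connected subset of $T$ with at least $R\ge r$ vertices, and the claim follows again.

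Double counting gives $|\supp\psi_r|\le Cr^4|T_r|$. By \eqref{eq:layer}, $m(\supp\psi)\le m(S)+CR^2m(S^*)=o(1)$.

Let $\mathcal F_r$ be the set of edges that meet $\supp\psi_r$ and satisfy $P_e\le r^2$. Then $|\nabla_e\psi_r|\le r^{-1}\mathbf 1\{e\in\mathcal F_r\}$. A sum of distinct powers of two is at most twice its largest term, so \eqref{eq:coarse} gives
\[
E_m(\psi)\le\frac{C\eps^3}{\Lambda^2}\sum_{r\in\mathcal R}\sum_{e\in\mathcal F_r}\frac{P_e^2}{r^2}.
\]
We split the double sum by the size of $P_e$. Below, $w$ is an endpoint of $e$ with $P(w)=P_e$.
\begin{itemize}
\item Edges with $P_e\le2C_0$ contribute at most $C\sum_rr^{-2}|\supp\psi_r|\le C\eps^{-5}m(S^*)$, by \eqref{eq:layer}.
\item If $2C_0<P_e\le2C_0\eps^{-1/8}$, then $P_e\le2P_S(w)$ and $\sum_rP_e^2/r^2\le C\eps^{1/8}P_S(w)$. These edges contribute at most $C\eps^{1/8-5}m(S)$.
\item If $P_e>2C_0\eps^{-1/8}$, then $\sum_{r^2\ge P_e}P_e^2/r^2\le2P_e\le4P_{S^*}(w)$. These edges contribute at most $C\eps^{-5}m(S^*)$.
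\end{itemize}
Altogether,
\[
E_m(\psi)\le C\,\frac{m(S^*)+\eps^{1/8}m(S)}{\eps^2\Lambda^2}\le C\theta^2+o(1).
\]
This proves \eqref{eq:cut} and the lemma. \qed

\section{Proofs of Theorems~\ref{thm:ld}(i) and~\ref{thm:adv}(i)}\label{app:upper}

\emph{Regular point sets give accurate networks.} We show that for each $\delta>0$ there is $\theta$ such that, for large $n$, every $\theta$-regular $Y$ has $\sup_{\bH\subset\mathcal H_K}\err(\bH,Y)\le\delta$.

For a signal $g$ put $\xi_m(g)=\sup_{\bh\in\mathcal H_K}\|\bh(\bL_m)g-\bh(\LB)g\|_m$. This seminorm vanishes on constants and is at most $3K\|g\|_\infty$. For a nonconstant eigenfunction, Proposition~\ref{prop}, \eqref{eq:spec} and equicontinuity give
\begin{equation}\label{eq:xi}
\lim_{\theta\to0}\ \limsup_{n\to\infty}\ \sup_{m\ \theta\text{-regular}}\xi_m(g)=0 .
\end{equation}
By linearity, \eqref{eq:xi} holds for bandlimited $g$. A precompact subset of $C(\M)$ has finite bandlimited nets of every mesh, so \eqref{eq:xi} holds uniformly on it.

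The images of a precompact set under the filters in $\mathcal H_K$ again form a precompact set. Indeed, the filters are uniformly bounded, and they map each bandlimited signal into a bounded subset of a finite-dimensional space. By induction, the features $f_l^q$ of all networks with $\bH\subset\mathcal H_K$ form a precompact set. Let $\eta$ be the supremum of $\xi_m$ over this set. The errors $e_l$ at layer $l$, summed over features, satisfy $e_0=0$ and
\begin{equation}\label{eq:rec}
e_l\le\operatorname{Lip}(\sigma)F_l\,(Ke_{l-1}+F_{l-1}\eta).
\end{equation}
Since $\eta$ can be made arbitrarily small, the claim follows.

\emph{Probability of regularity.} Let $\Psi(\rho)=\rho\log\rho-\rho+1$ and $Z=n\int_{D\cup S}\Psi(\rho)\dd\mu$. We have $\Psi(\rho)\ge c_\theta$ on $D$ and $\Psi(\rho)\ge c_\theta\rho$ on $S$. If $d\le5$, we also have $\Psi(\rho)\ge c\Lambda\rho$ on $S^*$. For large $n$,
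\[
v_n/n=\min\{\Delta^-,\Lambda\Delta^+\}\quad(d\le5),\qquad v_n/n=\min\{\Delta^-,\Delta^+\}\quad(d\ge6).
\]
So there is $c'_\theta>0$ such that $Z\le c_\theta'v_n$ implies $\theta$-regularity.

First let the sample size be Poisson with mean $n$. Then $Z=\sum_UZ_U$ is a sum of independent contributions of the cells. The Chernoff bounds for the two Poisson tails give $\PP(Z_U\ge s)\le2e^{-s}$. Moreover $Z_U$ is either zero or at least $s_0=c_\theta n\eps^d$. Hence
\[
\mathbb E\,e^{Z_U/2}\le1+\int_0^\infty e^{s/2-\max(s,s_0)}\dd s\le1+4e^{-s_0/2}.
\]
For large $n$ there are at most $n$ cells, and $s_0/\log n\to\infty$. Thus $\mathbb E\,e^{Z/2}\le2$. The sample size equals $n$ with probability at least $1/(e\sqrt n)$. Conditioning on this event,
\[
\PP(X_n\text{ is not $\theta$-regular})\le2e\sqrt n\,e^{-c'_\theta v_n/2}.
\]
Since $v_n/\log n\to\infty$, Theorem~\ref{thm:ld}(i) follows.

\emph{Altered samples.} Fix $\theta$. By Chernoff's bound, with probability tending to one all cell densities of $X_n$ lie within $\theta/2$ of $1$. On this event every admissible $Y$ has $\mu(D)\le2k_n^-/(\theta n)$ and $m(S)\le4k_n^+/(\theta n)$. So $Y$ is $\theta$-regular for large $n$, which proves Theorem~\ref{thm:adv}(i).

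\emph{Proof of Remark~\ref{rem}.} Consider one of the finitely many filters $\bh$ and the MNN feature $g$ that it receives. Choose a bandlimited $g'$ close to $g$ in $L^2(\mu)$. Then
\[
\|\bh(\bL_m)g-\bh(\LB)g\|_m\le\|\bh(\bL_m)g'-\bh(\LB)g'\|_m+\|\hat h\|_\infty\|g-g'\|_m+\|\bh(\LB)(g-g')\|_m .
\]
The first term is small for regular $m$, by Proposition~\ref{prop} and \eqref{eq:spec}. The other two norms converge to the corresponding $L^2(\mu)$ norms by the law of large numbers. If the functions are bounded, Hoeffding's inequality shows that a fixed deviation has probability at most $e^{-c'n}$ for some $c'>0$, and $v_n=o(n)$. We conclude with \eqref{eq:rec}, taking for $K$ a bound on the frequency responses. \qed

\section{Proofs of Theorems~\ref{thm:ld}(ii) and~\ref{thm:adv}(ii)}\label{app:lower}

The input of a test network is a nonzero multiple of a normalized eigenfunction $\phi$ with $\lambda>0$. By \eqref{eq:spec}, strict monotonicity of $\hat h$ and the bi-Lipschitz property of $\sigma$, its error is bounded below by a positive constant whenever
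\begin{equation}\label{eq:goal}
\nu_m(\{s:|s-\lambda|\ge c\})\ge c .
\end{equation}
We produce \eqref{eq:goal} in two ways.

\subsection{An Empty Wall}
Choose a regular value $\tau\in(0,\max\phi)$ of $\phi$. Put $O=\{\phi>\tau\}$ and $\Sigma=\{|\phi-\tau|\le C_1\Delta^-\}$. If $C_1$ is a large constant, then $k_t(x,y)\le\eps$ for all $x\in O\setminus\Sigma$ and $y\notin O\cup\Sigma$. Since $\tau$ is regular, $\mu(\Sigma)\le C\Delta^-$.

Suppose that $m(\M)\le1$, $m(\Sigma)=0$ and $\langle\phi,\mathbf 1_O\rangle_m\ge\frac12\int_O\phi\dd\mu$. Then $E_m(\mathbf 1_O)\le\eps$. Let $\Pi$ be the spectral projection of $\bL_m$ on $[0,\lambda/2]$. We have $\|(1-\Pi)\mathbf 1_O\|_m^2\le2\eps/\lambda$, and hence $\|\Pi\phi\|_m\ge c$. This is \eqref{eq:goal}.

With probability tending to one, $\Sigma$ contains at most $Cn\Delta^-$ samples, and deleting them gives such a measure $m$. This proves the deletion claim.

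The sample avoids $\Sigma$ with probability $(1-\mu(\Sigma))^n\ge e^{-Cn\Delta^-}$. Given this event, the samples are independent and uniform on $\M\setminus\Sigma$. By Chebyshev's inequality, the conditions on $m$ then hold with conditional probability tending to one. This proves Theorem~\ref{thm:ld}(ii) for $d\le3$.

\subsection{A Branched Tree}
Let $d\ge2$. Near a noncritical point of $\phi$, fix bi-Lipschitz coordinates $y\in[0,4)^d$ in which $\phi$ is a strictly increasing affine function of $y_1$. Choose $J$ with $2^{-J}\le\eps<2^{1-J}$. We call the dyadic cubes of side $2^{-J}$ \emph{boxes}. For $0\le j\le J$ put
\[
\rho_j=2^{(d-1)(J-j)/2},\qquad
q_j=\begin{cases}2^{-j/4},&d\le4,\\ \max\{2^{-j/4},1/J\},&d=5,\\ \max\{2^{-j/4},2^{-(J-j)/4}\},&d\ge6.\end{cases}
\]
Then $\sum_jq_j\le C$. Let $a_j$ be the largest power of two not exceeding $2^{(d-2)j}/q_j$. We have $a_0=1$, and $a_{j+1}/a_j$ is an integer between $1$ and $2^d$.

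The \emph{active cubes} of generation $0$ are $Q^-=[0,1)^d$ and $Q^+=Q^-+(2,0,\dots,0)$. In each active cube of generation $j<J$, declare exactly $a_{j+1}/a_j$ dyadic children active. The active cubes of generation $J$ are boxes, which we call \emph{leaves}.

A \emph{wire} of generation $j$ is a nonempty sequence of at most $C2^{J-j}$ boxes, with consecutive boxes equal or adjacent. In each of them we place a \emph{clump} of $\lceil n\eps^d\rho_j\rceil$ new points, at arbitrary positions. Consecutive clumps are \emph{linked}, and different clumps share no points. We lay the following wires.
\begin{itemize}
\item One wire of generation $0$ joins the lowest corner boxes of $Q^-$ and $Q^+$. Its end clumps are the \emph{terminals} of these cubes.
\item For each active cube of generation $j\ge1$, a wire of generation $j$ runs inside its parent, from the lowest corner box of the parent to its own. The first clump is linked to the terminal of the parent. The last clump is the terminal of the cube.
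\end{itemize}
The number of points in generation $j$ is at most $Cna_j2^{J-j}\rho_j\eps^d\le Cn\kappa_j$, where
\[
\kappa_j=\eps^{(d-1)/2}\,2^{(d-5)j/2}/q_j .
\]
For $d\le4$ we have $\kappa_j\le\eps^{(d-1)/2}2^{-j/4}$. For $d=5$ we have $\kappa_j\le\eps^2J$. For $d\ge6$ we have $\kappa_j\le C\eps^22^{-(J-j)/4}$. So the total number $k$ of new points satisfies
\begin{equation}\label{eq:cost}
k\le Cn\Delta^+,\qquad\text{and}\qquad n\sum_j\kappa_j(1+J-j)\le Cv_n\quad\text{if }d\ge4 .
\end{equation}

Let the \emph{bulk} consist of either $n$ or $n-k$ independent uniform points, and let $m_0$ give each of them mass $1/n$. Let $m$ be the measure of the bulk together with the new points. With probability tending to one, every box contains between $cn\eps^d$ and $Cn\eps^d$ bulk points. We work on this event, and $o(1)$ now means convergence in probability. Put $E'=E_m-E_{m_0}$, the energy of the pairs that involve a new point.

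For a function $u$, let $u_B$ be its mean over the bulk points of the box $B$. Let $\ell(u)$ be the mean of $u_B$ over the leaves in $Q^+$, minus its mean over the leaves in $Q^-$. The choice of coordinates gives $\ell(\phi)\ge c$. We claim that, for all $u$,
\begin{equation}\label{eq:two}
\ell(u)^2\le CE'(u)\qquad\text{and}\qquad\ell(u)^2\le CE_{m_0}(u).
\end{equation}

\emph{The first inequality.} Link the terminal of each leaf to the set of bulk points in that leaf, and count this link in generation $J$. Every other link belongs to the generation of its later clump. For a link $e$, let $\nabla_eu$ be the difference of the means of $u$ on its two sets. If $e$ has generation $j$, both sets have mass at least $c\rho_j\eps^d$, and $k_t\ge c\eps^{-d-2}$ between them. By Jensen's inequality, their pairs contribute at least $c\rho_j^2\eps^{d-2}(\nabla_eu)^2$ to $E'(u)$. Distinct links use disjoint sets of pairs.

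Telescoping along the tree gives $|\ell(u)|\le\sum_ja_j^{-1}\sum_{e\text{ in generation }j}|\nabla_eu|$. Generation $j$ has at most $Ca_j2^{J-j}$ links. By Cauchy--Schwarz,
\[
\ell(u)^2\le CE'(u)\sum_j\frac{2^{J-j}}{a_j\rho_j^2\eps^{d-2}}\le CE'(u)\sum_jq_j\le CE'(u).
\]

\emph{The second inequality.} Let $G(B)=\sum_{B'\text{ adjacent to }B}|u_B-u_{B'}|$. Jensen's inequality gives $\eps^{d-2}\sum_BG(B)^2\le CE_{m_0}(u)$. For a dyadic cube $Q$ of side $2^{-j}$, let $u_Q$ be the mean of $u_B$ over its boxes. For a child $Q'$ of $Q$, the $\ell^1$ Poincar\'e inequality on a grid gives
\[
|u_{Q'}-u_Q|\le C2^{(1-d)(J-j)}\sum_{B\subset Q}G(B).
\]
Let $U_0=[0,4)^d$, and for $j\ge1$ let $U_j$ be the union of the active cubes of generation $j$. Telescoping over generations, and comparing $u_{Q^\pm}$ with $u_{U_0}$, we obtain
\[
|\ell(u)|\le C\sum_BG(B)\sum_{j=0}^{J-1}\gamma_j\mathbf 1\{B\subset U_j\},\qquad \gamma_j=a_j^{-1}2^{(1-d)(J-j)} .
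\]
We have $\gamma_j\asymp2^{(1-d)J}2^jq_j$, and $2^jq_j$ grows by a factor of at least $2^{3/4}$ at each step. The inner sum is therefore at most a constant times its largest term. The set $U_j$ has at most $Ca_j2^{d(J-j)}$ boxes, and
\[
\sum_j\gamma_j^2a_j2^{d(J-j)}\le C\eps^{d-2}\sum_jq_j\le C\eps^{d-2}.
\]
Cauchy--Schwarz completes the proof of \eqref{eq:two}.

\emph{Effect on the spectrum.} Since $\ell(\phi)=\ell(u)-\ell(u-\phi)$, the inequalities \eqref{eq:two} imply
\begin{equation}\label{eq:gap}
E'(u)+\tfrac12E_{m_0}(u-\phi)\ge c\quad\text{for all }u .
\end{equation}
For each fixed $\theta$, the measure $m_0$ has $D=S=\emptyset$ with probability tending to one. By Lemma~\ref{lem:def} and \eqref{eq:base}, both $I_{m_0}(u_{m_0})$ and $I_{m_0}(\phi)$ equal $-(1+\lambda)+o(1)$. Then \eqref{eq:quad} gives $E_{m_0}(\phi-u_{m_0})=o(1)$. A second use of \eqref{eq:quad} gives
\[
I_{m_0}(u)\ge-(1+\lambda)+\tfrac12E_{m_0}(u-\phi)-o(1)\quad\text{for all }u .
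\]
Because $u_m$ is bounded and $k=o(n)$, we have $I_m(u_m)=I_{m_0}(u_m)+E'(u_m)+o(1)$. With \eqref{eq:gap}, this yields
\[
-(1+\lambda)^2\int\frac{\mathrm d\nu_m(s)}{1+s}=I_m(u_m)\ge-(1+\lambda)+c-o(1).
\]
The total mass of $\nu_m$ is $1+o(1)$. So \eqref{eq:goal} holds with probability tending to one, whatever the positions of the new points in their boxes. Taking a bulk of $n$ points and using \eqref{eq:cost} proves the insertion claim. This completes Theorem~\ref{thm:adv}(ii).

\subsection{Probability of the Tree}
Let $d\ge4$, and let $k_B$ be the number of new points assigned to the box $B$. Define a law $\mathbb Q$ on $\M^n$ as follows. Draw $n-k$ bulk points, draw $k_B$ independent uniform points from each box $B$, and permute all $n$ points at random. Let $n_B$ be the total number of points in $B$. Counting the ways to assign indices to the new points gives
\[
\frac{\mathrm d\mathbb Q}{\mathrm d\mu^{\otimes n}}\le\prod_{B:\,k_B>0}\Big(\frac{n_B}{(n-k)\mu(B)}\Big)^{k_B}.
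\]
When $k_B>0$, let $j(B)$ be the earliest generation with a clump in $B$. Wires stay inside parent cubes, and we may choose them without repeated boxes. Each box then holds a bounded number of clumps of each generation. Since $\rho_j$ decreases geometrically, $k_B\le Cn\eps^d\rho_{j(B)}$.

Let $\mathcal A$ be the event that \eqref{eq:goal} holds and that $n_B\le Cn\eps^d\rho_{j(B)}$ whenever $k_B>0$. The previous subsection shows that $\mathbb Q(\mathcal A)\to1$. On $\mathcal A$, the bound \eqref{eq:cost} gives
\[
\log\frac{\mathrm d\mathbb Q}{\mathrm d\mu^{\otimes n}}\le C\sum_{B:\,k_B>0}n\eps^d\rho_{j(B)}\log(C\rho_{j(B)})\le Cn\sum_j\kappa_j(1+J-j)\le Cv_n .
\]
Hence $\PP(\mathcal A)\ge e^{-Cv_n}\mathbb Q(\mathcal A)\ge\frac12e^{-Cv_n}$ for large $n$. This proves Theorem~\ref{thm:ld}(ii) for $d\ge4$. \qed

\end{document}
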